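\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\title{Fast measure modification of orthogonal polynomials\\ via a single congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gumerov, Rigg and Slevinsky used displacement structure to compute the $n\times n$ connection matrix between two families of orthogonal polynomials in $\mathcal O(n^2)$ flops, or $\mathcal O(bn)$ flops when the Gram matrix has bandwidth $b$. Their proof follows a changing displacement equation through successive Schur complements and solves a second-column problem at each step. We replace that induction by one identity. Substituting $W=LDL^\top$ in the displacement equation and reading off one column gives each column of $L$ in terms of the previous two. The argument allows arbitrary generators and any sparse Hessenberg operator with nonzero subdiagonal, and it proves both complexity bounds at once. We also correct the accompanying rank estimate for Chebyshev--Gram matrices.
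\end{abstract}

\section{Introduction}

Let $\mathbf P(x)=(p_0(x)\quad p_1(x)\quad\cdots)$ be a known family of orthogonal polynomials on the real line, in any normalization. We write its three-term recurrence as
\[
x\mathbf P(x)=\mathbf P(x)X_P,
\]
where $X_P$ is tridiagonal with nonzero subdiagonal entries. Let $\mu$ be a positive Borel measure on $\bbR$ with finite moments and infinite support, and let $\mathbf Q(x)$ be its orthonormal polynomials. The measure modification problem asks for the upper-triangular matrix $R$ in
\[
\mathbf P(x)=\mathbf Q(x)R,
\]
and for the Jacobi matrix $X_Q=RX_PR^{-1}$ of the new family. We choose the signs in $\mathbf Q$ so that $R$ has a positive diagonal. Rows and columns are numbered from $1$, and a \emph{section} is a leading principal submatrix.

\begin{definition}
The Gram matrix and the modified moments of $\mu$ are
\[
W_P=\int_\bbR \mathbf P(x)^\top\mathbf P(x)\dmu(x),\qquad \mu_j=\int_\bbR p_j(x)\dmu(x).
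\]
\end{definition}

The following facts are classical; see \cite{Gautschi70} and the historical account in \cite{GOS}.

\begin{proposition}\label{prop:gram}
Each section of $W_P$ is symmetric positive-definite, and its Cholesky factor is the corresponding section of $R$. Moreover, $X_P^\top W_P=W_PX_P$.
\end{proposition}
\begin{proof}
Orthonormality of $\mathbf Q$ gives $W_P=R^\top R$, and this passes to sections because $R$ is upper triangular. Both $X_P^\top W_P$ and $W_PX_P$ equal $\int x\,\mathbf P^\top\mathbf P\dmu$.
\end{proof}

The main result of Gumerov, Rigg and Slevinsky \cite{GRS} is announced in their abstract and established through their Lemmas 2.6 and 2.8 and Algorithm 2.1. It has two parts. First, the $n\times n$ sections $W$ and $X$ of $W_P$ and $X_P$ satisfy a displacement equation
\begin{equation}\label{eq:disp}
X^\top W-WX=GJG^\top,
\end{equation}
with generators $G\in\bbR^{n\times2}$ and $J\in\bbR^{2\times2}$. Second, \emph{any} symmetric positive-definite solution of such an equation can be factored in $\mathcal O(n^2)$ flops, and in $\mathcal O(bn)$ flops if it has bandwidth $b$. Here $G$ is arbitrary, and $X$ may be irreducible tridiagonal plus a full first row. See \cite{YFO} for a recent application to spectral methods.

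We prove the second part in Theorem~\ref{thm:main}, using no outside result but the existence of the $LDL^\top$ factorization. The first part is Corollary~\ref{cor:gram}. Arithmetic is exact throughout, and a square root counts as one flop.

\section{Fast Cholesky factorization by a single congruence}

In this section, $W\in\bbR^{n\times n}$ is symmetric positive-definite and satisfies \eqref{eq:disp}, where $G\in\bbR^{n\times r}$, $J\in\bbR^{r\times r}$, and $X$ is upper Hessenberg with subdiagonal entries $\gamma_k=X_{k+1,k}$.

\begin{definition}
Write $W=LDL^\top$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ is positive and $L$ is unit lower triangular with columns $\ell_1,\dots,\ell_n$. Let $h_1,\dots,h_n$ be the rows of $H=L^{-1}G$, and put
\[
G_k=\sum_{j>k}\ell_jh_j,\qquad \ell_0=0,\qquad\gamma_0=0.
\]
\end{definition}

The $G_k$ are the residuals in forward substitution for $LH=G$. The first $k$ rows of $G_k$ vanish, and
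\begin{equation}\label{eq:forward}
G_0=G,\qquad h_k=\text{row $k$ of }G_{k-1},\qquad G_k=G_{k-1}-\ell_kh_k.
\end{equation}

The usual treatment of \eqref{eq:disp} shows that Schur complements inherit displacement structure \cite{GKO}. Heinig and Olshevsky \cite{HO} extended it to Hessenberg operators, and \cite{GRS} specializes their argument. We instead apply all of $L^{-1}$ at once.

\begin{lemma}\label{lem:column}
For $1\le k<n$, let $v=X^\top\ell_k-\gamma_{k-1}\ell_{k-1}$, and let $v_k$ be its $k$th entry. Then
\begin{equation}\label{eq:column}
\gamma_kd_{k+1}\,\ell_{k+1}=d_k\,(v-v_k\ell_k)-G_kJh_k^\top.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying a lower Hessenberg matrix on either side by a unit lower-triangular matrix changes nothing above the diagonal. Hence $Z=L^{-1}X^\top L$ agrees with $X^\top$ there, and column $k$ of $X^\top L=LZ$ reads
\[
v=Z_{k,k}\ell_k+\sum_{j>k}Z_{j,k}\ell_j.
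\]
Taking entry $k$ gives $Z_{k,k}=v_k$. Next, multiply \eqref{eq:disp} by $L^{-1}$ on the left and $L^{-\top}$ on the right to obtain $ZD-DZ^\top=HJH^\top$. For $j>k$, entry $(j,k)$ of this equation is
\[
d_kZ_{j,k}=d_jZ_{k,j}+h_jJh_k^\top=\gamma_kd_{k+1}\delta_{j,k+1}+h_jJh_k^\top.
\]
Multiply by $\ell_j$ and sum over $j>k$.
\end{proof}

We say that $W$ has bandwidth $b\ge1$ if $W_{i,j}=0$ for $|i-j|>b$. The choice $b=n$ is always allowed.

\begin{theorem}\label{thm:main}
Suppose that $\gamma_1,\dots,\gamma_{n-1}$ are nonzero and that each column of $X$ has at most $s$ nonzero entries. Given $X$, $G$, $J$ and the first column of $W$, the Cholesky factor of $W$ can be computed in $\mathcal O(n^2)$ flops, and in $\mathcal O(bn)$ flops if $W$ has bandwidth $b$. The constants depend only on $r$ and $s$.
\end{theorem}
\begin{proof}
The first column of $W$ is $d_1\ell_1$. For $k=1,\dots,n-1$, Eqs.~\eqref{eq:forward} and \eqref{eq:column} give $d_{k+1}\ell_{k+1}$. Each product $d_k\ell_k$ determines both factors, since its $k$th entry is $d_k$.

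By $LD=WL^{-\top}$, the vector $\ell_k$ is a combination of the first $k$ columns of $W$, so it vanishes outside rows $k,\dots,k+b$. Step $k$ therefore needs only rows $k,\dots,k+b+1$ of $v$ and of \eqref{eq:column}, and it changes no other rows of the generators. Each row costs $\mathcal O(1)$ flops. Forming the Cholesky factor $D^{1/2}L^\top$ costs a further $\mathcal O(bn)$.
\end{proof}

The setting of \cite{GRS} is covered by $r=2$ and $s=4$. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[ht]
\caption{Cholesky factorization by the column recurrence \eqref{eq:column}.}\label{alg}
\begin{algorithmic}
\Require $X$, $G$, $J$ as in Theorem~\ref{thm:main}, and the first column $c$ of $W$.
\State $d_1=c_1$, \quad $\ell_1=c/d_1$
\For{$k=1,\dots,n-1$} \Comment{Compute rows $k,\dots,\min\{k+b+1,n\}$ only.}
  \State $h=G_{k,:}$, \quad $G=G-\ell_kh$
  \State $v=X^\top\ell_k-\gamma_{k-1}\ell_{k-1}$
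  \State $c=\bigl(d_k(v-v_k\ell_k)-GJh^\top\bigr)/\gamma_k$
  \State $d_{k+1}=c_{k+1}$, \quad $\ell_{k+1}=c/d_{k+1}$
\EndFor
\State \Return $D^{1/2}L^\top$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Three steps of the proof in \cite{GRS} are no longer needed: deriving a displacement equation for each Schur complement, showing that the updated operator stays tridiagonal plus a first row, and recovering the second column of each Schur complement. Here $X$ is never updated. What survives is the generator update \eqref{eq:forward} of \cite{GKO,HO}, which now holds by definition.
\end{remark}

Lemma~\ref{lem:column} rests on the principle behind the Lanczos process, that a symmetric Hessenberg matrix is tridiagonal. Phillips \cite{Phillips} used that process to factor Hankel matrices. The closest idea known to us is that of Beckermann and Reichel \cite{BR}: when a matrix is symmetric up to low rank, the long sum in the Arnoldi process can be accumulated in a few vectors. In the inner product defined by $W$, that process would produce, up to scaling, the columns of $L^{-\top}$. These are generally not banded even when $W$ is. By working with the columns of $L$ we keep the band, and we read the coefficients from single entries instead of computing inner products.

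\subsection{Sections of the Gram matrix}

\begin{corollary}\label{cor:gram}
Let $W$ and $X$ be the $n\times n$ sections of $W_P$ and $X_P$, let $E=X^\top W-WX$, and let $e_n$ be the last column of the identity. Then \eqref{eq:disp} holds with
\begin{equation}\label{eq:gens}
G=(\,e_n\mid -Ee_n\,),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
The $n\times n$ section of $R$ and the $(n-1)\times(n-1)$ section of $X_Q$ can be computed from $W$ and $X$ in $\mathcal O(n^2)$ flops, and in $\mathcal O(bn)$ flops if $W$ has bandwidth $b$.
\end{corollary}
\begin{proof}
As $X_P$ is tridiagonal, $E_{i,j}=(X_P^\top W_P-W_PX_P)_{i,j}=0$ for $i,j<n$. As $E$ is skew-symmetric, it follows that $E=(Ee_n)e_n^\top-e_n(Ee_n)^\top=GJG^\top$. The vector $Ee_n$ costs $\mathcal O(n)$ flops, so Theorem~\ref{thm:main} and Proposition~\ref{prop:gram} give the section of $R$.

The first $n-1$ columns of $X_Q=RX_PR^{-1}$ involve only $n\times n$ sections, so their nonzero entries are those of $D^{1/2}Z^\top D^{-1/2}$. Thus step $k$ also supplies the entries $(X_Q)_{k,k}=v_k$ and $(X_Q)_{k+1,k}=\gamma_k\sqrt{d_{k+1}/d_k}$ of this symmetric tridiagonal matrix.
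\end{proof}

\subsection{Starting from the modified moments}

When the data are moments, \cite{GRS} first fills in the Gram matrix by a separate recurrence. That stage can be skipped.

\begin{corollary}\label{cor:moments}
The $n\times n$ section of $R$ can be computed from $p_0$, $X_P$ and $\mu_0,\dots,\mu_{2n-2}$ in $\mathcal O(n^2)$ flops, and in $\mathcal O(bn)$ flops if $\mu_j=0$ for $j>b$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:column} to the sections of size $N=2n-1$, with generators as in \eqref{eq:gens}. The first column of $H$ is $L^{-1}e_N=e_N$. For $k<N$, the first entry of $h_k$ is therefore $0$ and the first column of $G_k$ is $e_N$, so $G_kJh_k^\top$ is a multiple of $e_N$. Hence
\begin{equation}\label{eq:moments}
\gamma_kd_{k+1}\ell_{k+1}=d_k(v-v_k\ell_k)\qquad\text{in rows }1,\dots,N-1.
\end{equation}
Entry $i$ of $v$ uses only entries $i-1,i,i+1$ of $\ell_k$ and entry $i$ of $\ell_{k-1}$. Starting from $d_1\ell_1=p_0(\mu_0,\dots,\mu_{2n-2})^\top$, we thus obtain rows $k,\dots,2n-k$ of $d_k\ell_k$ for $k=1,\dots,n$, at $\mathcal O(1)$ flops each. These determine the $n\times n$ sections of $L$ and $D$. If $\mu_j=0$ for $j>b$, the same dependence shows inductively that the computed entries of $\ell_k$ vanish below row $k+b$, so they can be omitted.
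\end{proof}

Entry $i$ of $d_k\ell_k$ is the mixed moment $\sqrt{d_k}\int q_{k-1}p_{i-1}\dmu$. Up to scaling, then, \eqref{eq:moments} is the modified Chebyshev algorithm of Sack and Donovan \cite{SD} and Wheeler \cite{Wheeler}; see \cite[\S2.4]{Gautschi82}. Fast factorizations of these Gram matrices also appear in \cite{Gemignani,Heinig}. We claim no novelty for this special case, whose classical derivation is already short. That derivation starts from the three-term recurrence for $\mathbf Q$, which amounts to knowing that $Z$ is tridiagonal apart from its last row. For general generators this is false, so it does not give Theorem~\ref{thm:main}. Lemma~\ref{lem:column} needs no such input.

\section{Hierarchical structure of the Chebyshev--Gram matrix}

This section concerns a secondary result of \cite{GRS} and is independent of Theorem~\ref{thm:main}. Take $p_j=T_j$, and now number rows and columns by degree. Since $2T_jT_k=T_{j+k}+T_{|j-k|}$, the Gram matrix is Toeplitz-plus-Hankel:
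\[
(W_T)_{j,k}=\tfrac12\bigl(\mu_{|j-k|}+\mu_{j+k}\bigr).
\]
For $\mu_m=2m^{-\alpha}$, Theorem A.7 of \cite{GRS} is used to show that the off-diagonal block split at $s=\lfloor n/2\rfloor$ has numerical rank $\mathcal O(\log n)$. The explicit rank printed in the arXiv version cannot be correct. Its parameter $z(s)$ equals $(\sqrt s-1)/(\sqrt s+1)$, so the formula reduces to $\log(\epsilon/2)/\log\bigl(\alpha e(\sqrt s-1)\bigr)$, which is negative for $\epsilon<2$ and large $s$.

The logarithmic bound itself is true. It follows from the standard multipole device of polynomial approximation on dyadic pieces, as used by Alpert and Rokhlin \cite{AR}.

\begin{theorem}
Let $\alpha>0$ and $\mu_m=2m^{-\alpha}$ for $m\ge1$. For $1\le s<n$, let $B$ be the block of $W_T$ with $0\le j<s\le k<n$. For every $0<\epsilon<1$ there is a matrix $\tilde B$ such that
\[
|B_{j,k}-\tilde B_{j,k}|\le\tfrac\epsilon2B_{j,k}\le\epsilon,\qquad
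\operatorname{rank}\tilde B\le2\bigl\lceil2\alpha+\log_2(2/\epsilon)\bigr\rceil\,(1+\log_2n).
\]
\end{theorem}
\begin{proof}
Put $t=k-s+1\in[1,n]$. Then $B_{j,k}$ is the sum of the two terms $(t+a)^{-\alpha}\le1$ with $a=s-1\pm j\ge0$. Divide the columns into at most $1+\log_2n$ groups $2^m\le t<2^{m+1}$. In one group, the centre $c=3\cdot2^{m-1}$ satisfies $|c-t|\le c/3$, and
\[
(t+a)^{-\alpha}=(c+a)^{-\alpha}\sum_{i\ge0}\frac{(\alpha)_i}{i!}\Bigl(\frac{c-t}{c+a}\Bigr)^i,
\]
where $(\alpha)_i$ is the rising factorial. Each term is a function of $j$ times a function of $k$. Since $t+a\le\frac43(c+a)$, keeping the first $p$ terms leaves a relative error of at most
\[
\Bigl(\frac43\Bigr)^\alpha\sum_{i\ge p}\frac{(\alpha)_i}{i!}3^{-i}
\le\Bigl(\frac43\Bigr)^\alpha2^{-p}\sum_{i\ge0}\frac{(\alpha)_i}{i!}\Bigl(\frac23\Bigr)^i=4^\alpha2^{-p}.
\]
Take $p=\lceil2\alpha+\log_2(2/\epsilon)\rceil$, and add the ranks over both signs and all groups.
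\end{proof}

\section{Conclusions \& open questions}

One column of the identity $X^\top L=LZ$ accounts for the fast factorization of \cite{GRS}, for its banded version, and for the modified Chebyshev algorithm. We have not studied rounding errors. The experiments in \cite{GRS} show mild error growth for the Schur algorithm, and it would be useful to know whether \eqref{eq:column}, with its fixed operator $X$, leads to a short error analysis.

\end{document}
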